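\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\SSS}{\mathbb S}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dint}{\textup{d}}
\newcommand{\bM}{\mathbf m}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
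\newcommand{\cV}{\mathcal V}

\begin{document}

\title[A Blaschke--Groemer inequality for the cone measure]{A Blaschke--Groemer inequality for random polytopes with many vertices on a convex surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convex hull, ordinary or symmetric, of $N$ independent points drawn from the cone measure on the boundary of a centred convex body $K\subset\R^n$ is studied. We prove that, once $N$ exceeds a threshold depending on $n$ only, its expected volume relative to that of $K$ is minimal precisely when $K$ is an ellipsoid. No smoothness is assumed, and the inequality has a remainder term of optimal order in $N$. It holds for every $N\geq n+1$ if $K$ lies in a neighbourhood of the ellipsoids that depends on $n$ only, or if $K$ is planar and symmetric. In place of Steiner symmetrization, the proof uses a transport of the cone measure, an inequality for Gegenbauer polynomials and Petty's curvature image.
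\end{abstract}
\maketitle

\section{Introduction}

One of the basic extremal results of stochastic geometry says that, among convex bodies of given volume, ellipsoids minimize the expected volume of the convex hull of $N$ independent uniform points. For triangles in the plane this is due to Blaschke \cite{Bl}, for simplices with a vertex at the origin to Busemann \cite{Bu}, and in general to Groemer \cite{Gr}. It has been extended to intrinsic volumes \cite{HP} and to symmetric convex hulls and bounded densities \cite{PP}, and stability versions for simplices are given in \cite{AB}. Milman and Pajor \cite{MP} related the volume of random simplices to the isotropic constant, and thus to the hyperplane conjecture, which is now a theorem of Klartag and Lehec \cite{KL}.

Motivated by that conjecture, H\"orrmann, Prochno and Th\"ale \cite{HPT} considered random polytopes whose vertices are drawn from the cone measure on the \emph{boundary} of a convex body, and bounded their isotropic constant in the case of $\ell_p$-spheres. The model was studied further in \cite{CS,PTT}. In these papers lower bounds come from the coupling introduced in \cite{HPT}: uniform points are pushed radially to the boundary, which enlarges their convex hull. This comparison is strict even for the Euclidean ball, so it does not tell which body produces the smallest random polytope. The cone measure commutes with linear maps, just as the uniform distribution does, and one expects the answer to be an ellipsoid. However, the classical proof by Steiner symmetrization does not apply. The two endpoints of a chord carry different masses, and these masses change when the chord is moved.

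Two special situations support this expectation. For the symmetric hull of $N=n$ points, homogeneity reduces the question to Busemann's inequality. At the other end, let $K$ be a fixed smooth body with positive Gauss curvature $\kappa$ and outer normal $\nu$. By theorems of Sch\"utt and Werner \cite{SW} and Reitzner \cite{R} (see also \cite{BFH}), the expected proportion of $K$ missed by the convex hull behaves, as $N\to\infty$, like a dimensional constant times
\begin{equation}\label{eq:SW}
N^{-\frac2{n-1}}\,\vol_n(K)^{\frac{3-n}{n-1}}\int_{\bd\,K}\kappa(x)^{\frac1{n-1}}\langle x,\nu(x)\rangle^{-\frac2{n-1}}\,\dint x\,.
\end{equation}
For $n\geq3$ the integral is the $L_{n/(n-2)}$-affine surface area, and for $n=2$ it is twice the area of the polar body. Hence ellipsoids maximize \eqref{eq:SW} among centred bodies, by Lutwak's affine isoperimetric inequality \cite{L} and the Blaschke--Santal\'o inequality, respectively. This does not identify the minimizer for any value of $N$. The asymptotics are not uniform in $K$, they take a different form for polytopes \cite{RSW}, and the gap in \eqref{eq:SW} vanishes as $K$ approaches an ellipsoid.

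The purpose of this paper is to prove the exact inequality, for all centred convex bodies at once, in every dimension and for all but finitely many $N$. For bodies close to an ellipsoid, and for symmetric planar bodies, no value of $N$ is excluded. The main tools are

\renewcommand\labelitemi{\tiny$\bullet$}
\begin{itemize}
\item a representation of the expected volume through the zonoid regions of Koshevoy and Mosler \cite{KM},
\item a map of the type studied by Oliker \cite{O}, which transports spherical caps to the boundary of $K$,
\item a second-order expansion in the spirit of Fuglede \cite{F}, which has to be uniform in the size of the caps and rests on an inequality for Gegenbauer polynomials, and
\item Petty's curvature image \cite{P} together with the Alexandrov--Fenchel inequality.
\end{itemize}

\medskip

Section \ref{sec:result} contains the precise statement, Theorem \ref{thm:Main}, and describes what remains open. Auxiliary results are prepared in Section \ref{sec:prelim}, and the theorem is proved in Section \ref{sec:proof}.

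\section{Presentation of the result}\label{sec:result}

Let $n\geq2$. We write $\B^n$ for the Euclidean unit ball, $\omega_n$ for its volume and $\sigma$ for the uniform distribution on $\SSS^{n-1}$. A convex body $K\subset\R^n$ is called centred if its barycentre is the origin, and symmetric if $K=-K$. The cone measure $\bM_K$ is the distribution of $Y/\|Y\|_K$, where $Y$ is uniform in $K$ and $\|\cdot\|_K$ is the gauge of $K$. In particular, $\bM_{\B^n}=\sigma$.

For independent random points $X_1,\dots,X_N$ with distribution $\bM_K$ put
\[
M_N(K)=\frac{\bE\,\vol_n(\conv\{X_1,\dots,X_N\})}{\vol_n(K)}\,,
\]
and define $M_N^{\rm s}(K)$ in the same way with $\conv\{\pm X_1,\dots,\pm X_N\}$. We measure the distance from $K$ to the ellipsoids by
\[
\beta(K)=\inf_E\frac{\vol_n(K\triangle E)}{\vol_n(K)}\,,
\]
where $E$ runs through the centred ellipsoids with the same volume as $K$. All three quantities are invariant under ${\rm GL}(n)$.

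\begin{theorem}\label{thm:Main}
For every $n\geq2$ there are $N_0,\delta,c\in(0,\infty)$, depending only on $n$, with the following property. Let $K\subset\R^n$ be a centred convex body, let $N\geq n+1$, and assume that one of the following conditions holds:
\begin{enumerate}[\rm (i)]
\item $N\geq N_0$;
\item $\beta(K)\leq\delta$;
\item $n=2$ and $K$ is symmetric.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
M_N(K)\geq M_N(\B^n)+c\,N^{-\frac2{n-1}}\,\beta(K)^2\,,
\end{equation}
and the same is true with $M_N^{\rm s}$ in place of $M_N$. In particular, for $N\geq N_0$ the centred ellipsoids are the only minimizers of $M_N$ and of $M_N^{\rm s}$ among all centred convex bodies.
\end{theorem}

The power of $N$ in \eqref{eq:main} is optimal, since $1-M_N(\B^n)$ itself has order $N^{-2/(n-1)}$. Some centring is necessary, because $M_N(K)\to0$ if $K$ is a simplex and the origin tends to one of its vertices. For the $\ell_p$-spheres of \cite{HPT}, the theorem shows that $p=2$ is the unique minimizer whenever $N\geq N_0$. An extension to intrinsic volumes is given in Remark \ref{rem:intrinsic}.

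\begin{remark}
We expect \eqref{eq:main} to hold without any of the conditions (i)--(iii), but we have not been able to prove this. What remains open is the case of $N<N_0$ points on a body far from the ellipsoids, apart from symmetric planar bodies. Moreover, our constants come from compactness arguments and are not explicit.

In the open range the known results give $M_N(K)\geq M_N(\B^n)/e$, and likewise for $M_N^{\rm s}$. Indeed, the coupling from \cite{HPT} and \cite{Gr,PP} bound $M_N(K)$ from below by its analogue for uniform points in $\B^n$. The latter is at least $(\frac n{n+1})^nM_N(\B^n)$ by Jensen's inequality, since the volume of the hull is convex in each point.
\end{remark}

The idea of the proof is as follows. The expected volume is an average over $\alpha$ of the volumes of certain convex bodies $D_\alpha$, which consist of the barycentres of all portions of $\bM_K$ having mass $\alpha$. To bound $D_\alpha$ from below we have to select such a portion for every direction. Near the ball we take the images of spherical caps under a transport map. Far from the ball only small $\alpha$ matter when $N$ is large, and we take small ellipsoidal patches whose shapes are prescribed by the curvature image of $K$.

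\section{Some Preliminaries}\label{sec:prelim}

\subsection{General notation}\label{sec:notation}

We put $d=n-1$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line, and the same applies to the constants implied by $O(\cdot)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L_2$ with respect to a probability measure, usually $\sigma$. The norm $\|f\|_\Lip$ of a function on $\SSS^{n-1}$ is the sum of its supremum norm and its Lipschitz constant. The symbols $\nabla$ and $\Delta$ denote the spherical gradient and Laplacian, and $D$ is the Euclidean derivative. Maps from $\SSS^{n-1}$ to $\R^n$ are always extended to $\R^n$ by positive $1$-homogeneity. For standard facts on convex bodies and mixed volumes we refer to \cite{S}.

Let $\cI$ be the class of centred convex bodies of volume $\omega_n$ whose inertia matrix is a multiple of the identity. Every centred body has a linear image in $\cI$. The class $\cI$ is compact in the Hausdorff metric, and its members contain a fixed ball around the origin. The functionals $\beta$, $M_N$ and $M_N^{\rm s}$ are continuous on $\cI$, and $\beta$ vanishes only at $\B^n$. When convex functions converge to a differentiable one, their subgradients converge locally uniformly. Therefore
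\begin{equation}\label{eq:eps}
\varepsilon(K):=\big\|\log\|\cdot\|_K\big\|_\Lip\longrightarrow0\qquad\text{as }\beta(K)\to0,\ K\in\cI\,.
\end{equation}

\subsection{Zonoid regions}

Let $\mu$ be a probability measure on $\R^n$ with finite first moment and let $0<\alpha<1$. The zonoid region \cite{KM}, also known as a metronoid \cite{HS}, is the compact convex set
\[
D_\alpha(\mu)=\Big\{\int xg(x)\,\dint\mu(x)\,:\,0\leq g\leq\frac1\alpha,\ \int g\,\dint\mu=1\Big\}\,.
\]
If $\mu$ has barycentre $0$, then $0\in D_\alpha(\mu)$, and replacing $\alpha g$ by $1-\alpha g$ gives
\begin{equation}\label{eq:complement}
\alpha D_\alpha(\mu)=-(1-\alpha)D_{1-\alpha}(\mu)\,.
\end{equation}
If $\mu^{\rm s}$ is the average of $\mu$ and its reflection in the origin, then $D_\alpha(\mu^{\rm s})$ contains $\frac12(D_\alpha(\mu)-D_\alpha(\mu))$. By the Brunn--Minkowski inequality,
\begin{equation}\label{eq:sym}
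\vol_n(D_\alpha(\mu^{\rm s}))\geq\vol_n(D_\alpha(\mu))\,.
\end{equation}

For $N=n+1$ the first identity in the next lemma is the formula for the volume of the lift zonoid \cite{KM2}, and related zonoid arguments appear in \cite{Mono}. We use the lemma only as a tool and include a proof for completeness.

\begin{lemma}\label{lem:mixture}
Let $X_1,\dots,X_N$, $N\geq n+1$, be independent with a compactly supported distribution $\mu$. Let $b_N$ have the beta distribution with parameters $n+1$ and $N-n$. Then
\begin{align*}
\bE\,\vol_n(\conv\{X_1,\dots,X_N\})&=\bE\,\vol_n(D_{b_N}(\mu))\,,\\
\bE\,\vol_n(\conv\{\pm X_1,\dots,\pm X_N\})&=\bE\,\vol_n(D_{b_N/2}(\mu^{\rm s}))\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $h_\alpha$ be the support function and $A(\alpha)$ the volume of $\alpha D_\alpha(\mu)$. The right-hand side of the first identity is
\begin{equation}\label{eq:betaint}
\binom Nn(N-n)\int_0^1A(\alpha)(1-\alpha)^{N-n-1}\,\dint\alpha\,.
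\end{equation}
Adding independent Gaussian vectors with covariance $s^2I$ to the points changes $h_\alpha$ by $O(s)$, uniformly in $\alpha$, and the expected volumes converge as $s\to0$. So it suffices to treat measures with a smooth, positive and rapidly decreasing density $f$.

For the hyperplane $H=\{\langle x,u\rangle=t\}$ put $m(u,t)=\mu(\langle x,u\rangle>t)$ and $g=\int_Hf=-\partial_tm$. Let $z$ be the barycentre of $f$ on $H$, and let $J=\int_H(x-z)\otimes(x-z)f(x)\,\dint x$, regarded as an operator on $u^\perp$. Define $q=q_\alpha(u)$ by $m(u,q)=\alpha$. The gradient of $h_\alpha$ at $u$ is $\int_{\langle x,u\rangle>q}x\,\dint\mu$. Differentiating, we find that $\partial_\alpha h_\alpha=q$ and that the Hessian of $h_\alpha$ on $u^\perp$ is $J(u,q)$. Hence, with $\dint u$ denoting surface measure,
\[
A'(\alpha)=\int_{\SSS^{n-1}}q\,\det J(u,q)\,\dint u\,.
\]
The volume of a polytope is $\frac1n\sum_Ft_F\vol_d(F)$, where $t_F$ is the support number of the facet $F$. Moreover, expanding the squared determinant gives
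\[
\int_{H^n}\vol_d(\conv\{x_1,\dots,x_n\})^2\prod_{i=1}^nf(x_i)\,\dint x_i=\frac{n!}{(d!)^2}\,g\det J\,.
\]
By the Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{ScW}, whose Jacobian is $d!\,\vol_d(\conv\{x_1,\dots,x_n\})$, the expected volume therefore equals
\[
\binom Nn\int_{\SSS^{n-1}}\int_\R t\,(1-m)^{N-n}g\det J\,\dint t\,\dint u=\binom Nn\int_0^1(1-\alpha)^{N-n}A'(\alpha)\,\dint\alpha\,.
\]
Integration by parts gives \eqref{eq:betaint}. For the symmetric hull we may assume that $\mu=\mu^{\rm s}$. The same computation yields $2^n\binom Nn\int_0^{1/2}(1-2\alpha)^{N-n}A'(\alpha)\,\dint\alpha$, and we integrate by parts again.
\end{proof}

We abbreviate
\[
F_\alpha(K)=\frac{\vol_n(D_\alpha(\bM_K))}{\vol_n(K)}\in[0,1]\,,
\]
which is invariant under ${\rm GL}(n)$. Throughout, $\theta$ denotes the angular radius of a spherical cap $C(\xi,\theta)$ with centre $\xi$ and $\sigma$-measure $\alpha$, and $r_\alpha$ is the average of $\langle u,\xi\rangle$ over this cap. Then $D_\alpha(\sigma)=r_\alpha\B^n$ and $F_\alpha(\B^n)=r_\alpha^n$. As $\alpha\to0$,
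\begin{equation}\label{eq:ball}
\alpha\sim\frac{\omega_d\,\theta^d}{n\omega_n}\qquad\text{and}\qquad 1-r_\alpha^n\sim\frac{nd}{2(n+1)}\,\theta^2\,.
\end{equation}

\subsection{Spherical harmonics}

We refer to \cite{GrBook} for background. Let $f=\sum_kf_k$ be the expansion of $f\in L_2(\sigma)$ in spherical harmonics, so that $\Delta f_k=-\lambda_kf_k$ with $\lambda_k=k(k+n-2)$. Let $P_k$ and $Q_k$ be the zonal (Gegenbauer) polynomials of degree $k$ for $\SSS^{n-1}$ and $\SSS^{n+1}$, respectively, normalized by $P_k(1)=Q_k(1)=1$. They are bounded by $1$ in absolute value on $[-1,1]$, and $P_k'=\lambda_kQ_{k-1}/d$.

Fix $0<\theta\leq\pi/2$ and define
\[
\cA f(\xi)=\frac1{\alpha r_\alpha}\int_{C(\xi,\theta)}f\,\dint\sigma\,.
\]
This operator is self-adjoint and commutes with rotations. Since $r_\alpha\geq r_{1/2}$, we have $\|\cA f\|_\Lip\leq C\|f\|_\Lip$. By the Funk--Hecke formula and the differential equation of $P_k$,
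\begin{equation}\label{eq:multiplier}
\cA f_k=Q_{k-1}(\cos\theta)f_k\,,\qquad k\geq1\,.
\end{equation}
In particular, $\cA\,\id=\id$.

Let $p_t$ be the kernel of $e^{t\Delta}$. For scalar- or vector-valued $f$ we put
\begin{align*}
\|f\|_\theta^2&=\theta^2\|f\|_2^2+\frac12\iint|f(x)-f(y)|^2p_{\theta^2}(x,y)\,\dint\sigma(x)\,\dint\sigma(y)\\
&=\sum_k\big(\theta^2+1-e^{-\theta^2\lambda_k}\big)\|f_k\|_2^2\,.
\end{align*}
By the first expression, $\|\Psi(f)\|_\theta\leq L\|f\|_\theta$ if $\Psi(0)=0$ and $\Psi$ is $L$-Lipschitz on a ball around $0$ containing the range of $f$. By the second one,
\begin{equation}\label{eq:norms}
\theta\|f\|_2\leq\|f\|_\theta\leq\min\{2\|f\|_2,\ \theta\|f\|_{H^1}\}\,,
\end{equation}
where $H^s$ denotes the Sobolev space of order $s$. If the angle between $x,y\in\SSS^{n-1}$ is at most $\theta$, then, integrating with respect to Haar probability measure,
\begin{equation}\label{eq:shift}
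\int_{{\rm SO}(n)}|f(gx)-f(gy)|^2\,\dint g=2\sum_k\big(1-P_k(\langle x,y\rangle)\big)\|f_k\|_2^2\leq C\|f\|_\theta^2\,.
\end{equation}

The next lemma is the source of positivity in our proof.

\begin{lemma}\label{lem:Gegenbauer}
For $j\geq1$, $0<\theta\leq\pi/2$ and $s=\cos\theta$,
\[
1-Q_{j+2}(s)^2\leq\frac{j+4}j\big(1-Q_j(s)^2\big)\quad\text{and}\quad 1-Q_j(s)^2\geq c\min\{1,j^2\theta^2\}\,.
\]
\end{lemma}

\begin{proof}
For $t\in[0,\pi]$ let $U_j(t)=\frac{\sin((j+1)t)}{(j+1)\sin t}$. We first show that
\begin{equation}\label{eq:U}
1-U_{j+2}\leq\frac{j+4}j(1-U_j)\quad\text{and}\quad1-U_j\geq c\min\{1,j^2\sin^2t\}\,.
\end{equation}
With $m$ running through $-j,-j+2,\dots,j$, we have
\[
1-U_j=\frac2{j+1}\sum_m\sin^2\frac{mt}2\qquad\text{and}\qquad\sum_mm^2=\frac{j(j+1)(j+2)}3\,.
\]
So the first inequality in \eqref{eq:U} is equivalent to
\begin{equation}\label{eq:U2}
1-U_j(t)\geq\frac{2j}{3(j+2)}\sin^2\frac{(j+2)t}2\,.
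\end{equation}
Put $t_0=\pi/(j+1)$. If $t\leq t_0$, then $(j+2)t/2\leq3\pi/4$, and \eqref{eq:U2} holds because $(\sin x)/x$ decreases on $[0,\pi]$. In this range \eqref{eq:U2} also implies the second inequality in \eqref{eq:U}. If $t_0\leq t\leq\pi-t_0$, then $|U_j|\leq((j+1)\sin t_0)^{-1}$. This is at most $1/2$ for all $j$ and at most $1/3$ for $j\geq5$, and both inequalities follow. If $t\geq\pi-t_0$, then $U_j(t)\leq0$ for odd $j$, which suffices. For even $j$, \eqref{eq:U} is invariant under $t\mapsto\pi-t$. This proves \eqref{eq:U}.

Gegenbauer's product formula states that $Q_j(s)^2=\bE\,Q_j(s^2+(1-s^2)\eta)$, where $\eta$ is a coordinate of a uniform point on $\SSS^n$. Let $W\in\SSS^{n+1}$ be a random point with first coordinate $s^2+(1-s^2)\eta$, whose law is invariant under the rotations fixing the first axis. Let $\varrho\in[0,1]$ be the length of its projection to the first four coordinates, and let $t$ be the angle between this projection and the first axis. The expression $\varrho^jU_j(t)$ is a harmonic homogeneous polynomial of degree $j$ in $W$, and its average over those rotations is $Q_j(W_1)$. Hence
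\[
1-Q_j(s)^2=\bE\big[(1-\varrho^j)+\varrho^j(1-U_j(t))\big]\,.
\]
The first claim now follows from \eqref{eq:U} and $1-\varrho^{j+2}\leq\frac{j+2}j(1-\varrho^j)$. If $|\eta|\leq1/2$, then $1-W_1^2\geq\frac14\sin^2\theta$. Thus $\sin t\geq\frac14\sin\theta$ with probability at least $c$, and the second claim follows from \eqref{eq:U} as well.
\end{proof}

\subsection{The curvature image}

Let $K\in\cI$. Since $K$ is centred, the measure $\|u\|_K^{-n-1}\,\dint u$ on $\SSS^{n-1}$ has barycentre $0$. By Minkowski's existence theorem it is the surface area measure of a convex body $\Lambda K$, the curvature image of $K$. We recall the following inequality of Petty \cite{P}, with its short proof.

\begin{proposition}\label{prop:Petty}
If $K\in\cI$ and $K\neq\B^n$, then $\vol_n(\Lambda K)>\omega_n$.
\end{proposition}

\begin{proof}
Translate $L=\Lambda K$ so that its Santal\'o point is the origin. Jensen's inequality for the probability measure $\|u\|_K^{-n}\,\dint\sigma$ and the Blaschke--Santal\'o inequality give
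\[
\frac{\vol_n(L)}{\omega_n}=\int\frac{h_L(u)}{\|u\|_K}\,\|u\|_K^{-n}\,\dint\sigma\geq\Big(\int h_L^{-n}\,\dint\sigma\Big)^{-1/n}\geq\Big(\frac{\vol_n(L)}{\omega_n}\Big)^{1/n}.
\]
If equality holds throughout, then $L$ is a centred ellipsoid and $\|\cdot\|_K$ is proportional to $h_L$. Hence $K$ is an ellipsoid, and so $K=\B^n$.
\end{proof}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:proof}

\subsection{The starting point}

By Lemma \ref{lem:mixture} and \eqref{eq:sym},
\begin{equation}\label{eq:start}
\begin{split}
M_N(K)-M_N(\B^n)&=\bE\big[F_{b_N}(K)-F_{b_N}(\B^n)\big]\,,\\
M_N^{\rm s}(K)-M_N^{\rm s}(\B^n)&\geq\bE\big[F_{b_N/2}(K)-F_{b_N/2}(\B^n)\big]\,.
\end{split}
\end{equation}
We estimate the right-hand sides in two steps. Step 1 concerns bodies near the ball. Its essential feature is that the neighbourhood does not depend on $\alpha$.

\begin{proposition}\label{prop:local}
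There are $\delta,c>0$, depending only on $n$, such that for all $K\in\cI$ with $\beta(K)\leq\delta$ and all $0<\alpha\leq1/2$,
\[
F_\alpha(K)\geq F_\alpha(\B^n)+c\,\alpha^{2/d}\beta(K)^2\,.
\]
\end{proposition}

Step 2 concerns all other bodies.

\begin{proposition}\label{prop:global}
For every $\delta>0$ there are $\alpha_0,\eta>0$, depending only on $n$ and $\delta$, such that for all $K\in\cI$ with $\beta(K)\geq\delta$ and all $0<\alpha\leq\alpha_0$,
\[
F_\alpha(K)\geq F_\alpha(\B^n)+\eta\,\alpha^{2/d}\,.
\]
\end{proposition}

Step 1 occupies Subsections \ref{sec:transport} and \ref{sec:expansion}, and Step 2 is carried out in Subsection \ref{sec:Step2}. Symmetric planar bodies are treated in Subsection \ref{sec:plane}, and the pieces are put together in Subsection \ref{sec:end}.

\subsection{Step 1: transporting the caps}\label{sec:transport}

Let $\varphi$ be a function and $w$ a $C^1$ tangent vector field on $\SSS^{n-1}$. We consider the map
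\begin{equation}\label{eq:T}
T(u)=(1+\varphi(u))(u+w(u))
\end{equation}
and call $\ba=(\varphi,Dw)$ its data. Note that $w(u)=Dw(u)u$. If $\varphi$ is Lipschitz, then almost everywhere
\begin{equation}\label{eq:Jac}
\det DT=(1+\varphi)^n\det(I+Dw)\,.
\end{equation}
This is because $DT=(I+Dw)\big((1+\varphi)I+u\otimes\nabla\varphi\big)$ and $\nabla\varphi\perp u$.

\begin{lemma}\label{lem:transport}
Let $K\in\cI$ and suppose that $\varepsilon=\varepsilon(K)$ is sufficiently small. Then there is a map of the form \eqref{eq:T}, with $w=\nabla\phi$ for some $\phi\in C^2(\SSS^{n-1})$, such that
\[
\|\ba\|_\infty+\|T-\id\|_\Lip\leq C\varepsilon\,,\qquad(1+\varphi)^n\det(I+Dw)=1\,,
\]
and $T$ pushes $\sigma$ forward to $\bM_K$.
\end{lemma}

\begin{proof}
For $\phi$ small in the H\"older space $C^{2,1/2}(\SSS^{n-1})$ and $w=\nabla\phi$ put
\[
\mathcal R(\phi)=n\log\|u+w\|_K+\tr Dw-\log\det(I+Dw)\,.
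\]
Since $|u+w|^2=1+|w|^2$, we have $\|\mathcal R(\phi)\|_{C^{0,1/2}}\leq C(\varepsilon+\|\phi\|_{C^{2,1/2}}^2)$. By the Schauder estimates \cite{GT}, the map $\phi\mapsto\Delta^{-1}\big(\mathcal R(\phi)-\int\mathcal R(\phi)\,\dint\sigma\big)$ sends a closed ball of radius $C\varepsilon$ in the mean zero functions of $C^{2,1/2}$ into itself. This ball is convex and compact in $C^2$. The map is continuous on it in the $C^2$-topology, since its graph is closed. So it has a fixed point $\phi$ by Schauder's theorem.

As $\tr Dw=\Delta\phi$, the fixed point equation says that $\|u+w\|_K^{-n}\det(I+Dw)$ is constant. Put $1+\varphi=1/\|u+w\|_K$. Then the asserted bounds hold, so $T$ is a bi-Lipschitz homeomorphism of $\R^n$. It satisfies $\|Tx\|_K=|x|$, hence $T(\B^n)=K$. Its Jacobian is constant by \eqref{eq:Jac}, and the constant is $1$ because $\vol_n(K)=\omega_n$. Being homogeneous and volume preserving, $T$ maps $\sigma$ to $\bM_K$.
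\end{proof}

For a Lipschitz map $S:\SSS^{n-1}\to\R^n$ write $\cV(S)=\int\det DS\,\dint\sigma$. Let $T$ be as in Lemma \ref{lem:transport} and let $\alpha\leq1/2$. The point $r_\alpha\cA T(\xi)$ is the barycentre of $\bM_K$ on the set $T(C(\xi,\theta))$, which has measure $\alpha$. Hence $r_\alpha\cA T(\B^n)\subseteq D_\alpha(\bM_K)$. Moreover, $\|\cA T-\id\|_\Lip\leq C\varepsilon$, so $\cA T$ is injective on $\R^n$ for small $\varepsilon$. We conclude that
\begin{equation}\label{eq:competitor}
F_\alpha(K)\geq r_\alpha^n\,\cV(\cA T)\,.
\end{equation}

\subsection{Step 1: a uniform expansion}\label{sec:expansion}

For arbitrary continuous $\varphi$ and tangent $C^1$ fields $w$, with $T$ given by \eqref{eq:T}, we define
\[
\cG(\ba)=\cV(\cA T)-\int(1+\varphi)^n\det(I+Dw)\,\dint\sigma\,.
\]
This makes sense because $\cA T$ is of class $C^1$. The functional $\cG$ is a polynomial of degree at most $2n$ in $\ba$, and we write $\cG_j$ for its homogeneous part of degree $j$. We stress that no constant in this subsection depends on $\theta\in(0,\pi/2]$.

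\begin{lemma}\label{lem:remainder}
For $2\leq j\leq2n$ we have $|\cG_j(\ba)|\leq C\|\ba\|_\infty^{j-2}\|\ba\|_\theta^2$.
\end{lemma}

\begin{proof}
We first represent $\cG_j$ as an integral over ${\rm SO}(n)$. For $e\perp\xi$,
\[
\partial_e\cA T(\xi)=\frac d{\sin\theta}\,\bE\big[\langle\zeta,e\rangle\,T(\xi\cos\theta+\zeta\sin\theta)\big]\,,
\]
where $\zeta$ is a uniform unit vector in $\xi^\perp$. Indeed, moving the cap produces a boundary integral of this form, and the constant is determined by $\cA\,\id=\id$.

Let $e_0,\dots,e_d$ be the standard basis. Choose independently a uniform point $u_0\in C(e_0,\theta)$ and uniform unit vectors $\zeta_1,\dots,\zeta_d\in e_0^\perp$. Put $z_0=u_0$ and, for $1\leq i\leq d$,
\[
u_i=e_0\cos\theta+\zeta_i\sin\theta\,,\qquad z_i=\frac{u_i-u_0}{\sin\theta}\,,\qquad\chi=\frac{d^d}{r_\alpha}\prod_{i=1}^d\langle\zeta_i,e_i\rangle\,.
\]
Then $|z_i|,|\chi|\leq C$. By multilinearity of the determinant,
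\[
\cV(\cA T)=\bE\int_{{\rm SO}(n)}\frac\chi{\sin^d\theta}\det\big(T(gu_0),\dots,T(gu_d)\big)\,\dint g\,.
\]
We take out the factors $1+\varphi(gu_i)$, subtract the first column from the others, and write the differences as integrals of $B=I+Dw$ along segments. Let $v_0=u_0$, and let $v_i$ be the directions of points chosen uniformly and independently on the segments $[u_0,u_i]$. Then
\begin{equation}\label{eq:rep}
\cV(\cA T)=\bE\int\chi\prod_{i=0}^d\big(1+\varphi(gu_i)\big)\det\big(B(gv_0)gz_0,\dots,B(gv_d)gz_d\big)\,\dint g\,.
\end{equation}
Denote the points $u_i,v_i$ by $y_1,\dots,y_{2n}$. They all lie in $C(e_0,\theta)$. The case $\ba=0$ shows that $\bE[\chi\det(z_0,\dots,z_d)]=1$. Hence, if $\varphi$ and $B$ are evaluated at $ge_0$ instead of $gy_l$, the right-hand side of \eqref{eq:rep} becomes $\int(1+\varphi)^n\det B\,\dint\sigma$.

Let $h_l$ be the rotation in the plane of $e_0$ and $y_l$ with $h_le_0=y_l$, so that $h_l=I+O(\theta)$. With $\bb(g)=\ba(ge_0)$ we have shown that
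\begin{equation}\label{eq:Gj}
\cG_j(\ba)=\bE\int\Big[\Phi\big(g;\bb(gh_1),\dots,\bb(gh_{2n})\big)-\Phi\big(g;\bb(g),\dots,\bb(g)\big)\Big]\,\dint g\,.
\end{equation}
Here $\Phi(g;\cdot)$ is a random homogeneous polynomial of degree $j$, whose coefficients are bounded by $C$ and are $C$-Lipschitz in $g$.

Next we use a symmetry to cancel the first-order terms. Let $\iota$ fix $e_0$ and act as $-I$ on $e_0^\perp$. Applying $\iota$ to all the random points preserves their joint law. It replaces $h_l$ by $h_l^{-1}$, $\chi$ by $(-1)^d\chi$ and $z_0$ by $z_0+O(\theta)$. For $i\geq1$ it replaces $z_i$ by $-z_i+O(\theta)$, since $|\langle z_i,e_0\rangle|\leq(1-\cos\theta)/\sin\theta\leq\theta$. Thus it changes the coefficients of $\Phi$ by $O(\theta)$.

Write $\delta_hf(g)=f(gh)-f(g)$ and $M=\|\ba\|_\infty$. By \eqref{eq:norms} and \eqref{eq:shift},
\[
\theta\|\bb\|_2+\|\delta_{h_l}\bb\|_2+\|\delta_{h_l^{-1}}\bb\|_2\leq C\|\ba\|_\theta\,.
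\]
Let $\Gamma_l(g)$ be the gradient of $\Phi(g;\cdot)$ in its $l$th argument at $(\bb(g),\dots,\bb(g))$. We average \eqref{eq:Gj} with its reflected version and apply Taylor's formula. This gives
\[
\cG_j(\ba)=\frac12\sum_l\bE\int\big\langle\Gamma_l,\delta_{h_l}\bb+\delta_{h_l^{-1}}\bb\big\rangle\,\dint g+O\big(M^{j-2}\|\ba\|_\theta^2\big)\,.
\]
By invariance of the Haar measure, the $l$th integral equals $-\int\langle\delta_{h_l}\Gamma_l,\delta_{h_l}\bb\rangle\,\dint g$. Since $|\delta_{h_l}\Gamma_l|\leq CM^{j-2}(\theta|\bb|+|\delta_{h_l}\bb|)$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now compute the terms of low degree. For $\phi\in C^2(\SSS^{n-1})$ let $\ba[\phi]$ be the data given by $\varphi=-\Delta\phi/n$ and $w=\nabla\phi$. These solve the linearization of the equation $\det DT=1$.

\begin{lemma}\label{lem:quadratic}
We have $\cG_0=\cG_1=0$. If $\phi$ has no harmonics of degree less than $3$, then $\cG_2(\ba[\phi])\geq c\,\|\ba[\phi]\|_\theta^2$.
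\end{lemma}

\begin{proof}
By \eqref{eq:Gj}, Lemma \ref{lem:remainder} and approximation, we may assume that all data are smooth and that $\phi$ is a finite sum of harmonics. Let $v=\psi u+W$ with $W$ tangent. Then
\[
\cV(\id+v)=1+n\int\langle v,u\rangle\,\dint\sigma+q(v)+\text{terms of degree at least }3\,,
\]
where $2q(v)=\int\big((\tr Dv)^2-\tr((Dv)^2)\big)\,\dint\sigma$. The last integrand is the Euclidean divergence of $(\tr Dv)v-(Dv)v$. On the sphere we have $\tr Dv=n\psi+\dv W$ and $\langle(Dv)v,u\rangle=\psi^2+\langle\nabla\psi,W\rangle-|W|^2$. So the divergence theorem on $\B^n$ gives
\begin{equation}\label{eq:q}
q(v)=\frac n2\int\big((n-1)\psi^2+2\psi\dv W+|W|^2\big)\,\dint\sigma\,.
\end{equation}
The linear term of $\cV(\id+v)$ does not change when $v$ is replaced by $\cA v$. Since $\cG=\cV(\cA T)-\cV(T)$ and $T=\id+\varphi u+w+\varphi w$, it follows that $\cG_0=\cG_1=0$ and
\[
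\cG_2(\ba)=q(\cA v)-q(v)\qquad\text{with }v=\varphi u+w\,.
\]

Let $Y$ be a harmonic of degree $k\geq3$ with $\|Y\|_2=1$. Put $l=k+n-2$, so that $\lambda_k=kl$, and
\[
Y^-=kYu+\nabla Y\,,\qquad Y^+=lYu-\nabla Y\,.
\]
These fields are the restrictions of the gradients of the harmonic functions $|x|^kY(x/|x|)$ and $-|x|^{-l}Y(x/|x|)$. Their coordinates are therefore spherical harmonics of degrees $k-1$ and $k+1$. By \eqref{eq:multiplier}, $\cA Y^-=Q_{k-2}Y^-$ and $\cA Y^+=Q_kY^+$, where the polynomials are evaluated at $\cos\theta$. From \eqref{eq:q} we get
\[
q(Y^-)=-\frac n2k(k-1)(k+l)\,,\qquad q(Y^+)=\frac n2l(l+1)(k+l)\,.
\]
The same formula shows that $Y^-$ and $Y^+$ are $q$-orthogonal to each other, and to the fields built from harmonics orthogonal to $Y$. For $\phi=Y$ we have
\[
v=\frac{kl}nYu+\nabla Y=\frac{l(k+n)\,Y^-+k(k-2)\,Y^+}{n(k+l)}\,.
\]
Hence $\cG_2(\ba[Y])$ equals
\[
\frac{kl}{2n(k+l)}\Big[(k-1)l(k+n)^2(1-Q_{k-2}^2)-(l+1)k(k-2)^2(1-Q_k^2)\Big]\,.
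\]
By Lemma \ref{lem:Gegenbauer}, $(k-2)(1-Q_k^2)\leq(k+2)(1-Q_{k-2}^2)$. Also $(l+1)k\leq l(k+1)$ and $k+n\geq k+2$. So the bracket is at least
\[
l(k+2)\big[(k-1)(k+2)-(k+1)(k-2)\big](1-Q_{k-2}^2)=2kl(k+2)(1-Q_{k-2}^2)\,.
\]
Summing over an orthonormal basis of harmonics and using the second part of Lemma \ref{lem:Gegenbauer}, we obtain
\[
\cG_2(\ba[\phi])\geq c\sum_{k\geq3}\min\{1,k^2\theta^2\}\,\lambda_k^2\,\|\phi_k\|_2^2\,.
\]
Finally, split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ according to whether $k\leq1/\theta$ or $k>1/\theta$. By \eqref{eq:norms}, $\|\ba[\phi]\|_\theta^2\leq C\theta^2\|\phi_{\rm lo}\|_{H^3}^2+C\|\phi_{\rm hi}\|_{H^2}^2$, and this is at most $C$ times the last sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
By \eqref{eq:eps} we can make $\varepsilon=\varepsilon(K)$ as small as we wish by the choice of $\delta$. Take $T$, $\phi$ and $\ba$ from Lemma \ref{lem:transport}. We have
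\[
\varphi+\frac1n\Delta\phi=\det(I+Dw)^{-1/n}-1+\frac1n\tr Dw\,.
\]
As a function of $Dw$, the right-hand side vanishes at $0$ and is $C\varepsilon$-Lipschitz on the relevant ball. Thus
\begin{equation}\label{eq:linearized}
\|\ba-\ba[\phi]\|_2\leq C\varepsilon\|\ba\|_2\qquad\text{and}\qquad\|\ba-\ba[\phi]\|_\theta\leq C\varepsilon\|\ba\|_\theta\,.
\end{equation}

The harmonics of low degree are controlled by the position of $K$. Let $Y$ be a harmonic homogeneous polynomial of degree $k\in\{1,2\}$ with $\|Y\|_2=1$. Since $K\in\cI$, its integral with respect to $\bM_K$ vanishes. Using Taylor's formula and \eqref{eq:linearized}, we find that
\begin{align*}
0=\int Y(T)\,\dint\sigma&=\int\big(k\varphi Y+\langle\nabla Y,\nabla\phi\rangle\big)\,\dint\sigma+O(\varepsilon\|\ba\|_2)\\
&=\lambda_k\Big(1+\frac kn\Big)\int Y\phi\,\dint\sigma+O(\varepsilon\|\ba\|_2)\,.
\end{align*}
Hence $\|\phi_1+\phi_2\|_{H^3}\leq C\varepsilon\|\ba\|_2$, and \eqref{eq:norms} gives $\|\ba[\phi_1+\phi_2]\|_\theta\leq C\varepsilon\|\ba\|_\theta$. Therefore $\ba'=\ba[\sum_{k\geq3}\phi_k]$ satisfies $\|\ba-\ba'\|_\theta\leq C\varepsilon\|\ba\|_\theta$.

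By Lemma \ref{lem:remainder} and polarization, $|\cG_2(\ba)-\cG_2(\ba')|\leq C\varepsilon\|\ba\|_\theta^2$. The same lemma bounds $|\cG_j(\ba)|$ by $C\varepsilon\|\ba\|_\theta^2$ for $j\geq3$. So, for small $\varepsilon$, Lemma \ref{lem:quadratic} yields
\[
\cV(\cA T)-1=\cG(\ba)\geq c\|\ba'\|_\theta^2-C\varepsilon\|\ba\|_\theta^2\geq c\,\theta^2\|\ba\|_2^2\,.
\]
On the other hand,
\[
\beta(K)\leq\frac{2\,\vol_n(K\setminus\B^n)}{\omega_n}=2\int\big(1-|T|^{-n}\big)_+\,\dint\sigma\leq C\|\ba\|_2\,.
\]
Since $\theta^2\geq c\,\alpha^{2/d}$ and $r_\alpha\geq r_{1/2}$, the claim follows from \eqref{eq:competitor}.
\end{proof}

\subsection{Step 2}\label{sec:Step2}

Here we need an asymptotic bound in which the body is allowed to vary with $\alpha$.

\begin{lemma}\label{lem:limsup}
Let $K_j\to K$ in $\cI$, let $\alpha_j\to0$, and let $\theta_j$ be the corresponding angular radii. Then
\[
\limsup_{j\to\infty}\frac{1-F_{\alpha_j}(K_j)}{\theta_j^2}\leq\frac{nd}{2(n+1)}\cdot\frac{\omega_n}{\vol_n(\Lambda K)}\,.
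\]
\end{lemma}

\begin{proof}
Write $H_j=\|\cdot\|_{K_j}$ and $H=\|\cdot\|_K=h_{K^\circ}$, and fix $\lambda>1$. By mollifying $H^{-n-1}$ with a zonal kernel we obtain a smooth function $f$ on $\SSS^{n-1}$ with
\[
\int uf(u)\,\dint\sigma=0\qquad\text{and}\qquad\lambda^{-1}f<H^{-n-1}<\lambda f\,.
\]
The solution $L$ of the Minkowski problem with a smooth positive datum $f$ has a smooth support function \cite{CY}. The Hessian $R(\xi)$ of $h_L$ on $\xi^\perp$ is positive definite with determinant $f(\xi)$. Put $\Sigma=f^{-1/(n+1)}R^{-1}$ and consider the $d$-dimensional ellipsoids
\[
E_t(\xi)=\xi+t\,\Sigma(\xi)^{1/2}(\B^n\cap\xi^\perp)\,,
\]
which have volume $\omega_d|t|^df(\xi)^{-n/(n+1)}$. For a continuous $1$-homogeneous function $G$ let $\cE_tG(\xi)$ be its average over $E_t(\xi)$.

Let $t=t_j=\lambda^{2/d}\theta_j$. In the chart $y\mapsto y/H_j(y)$, $y\in\xi+\xi^\perp$, the cone measure of $K_j$ has density $H_j(y)^{-n}/(n\omega_n)$. Consider the probability measure on $\bd\,K_j$ whose density in this chart is proportional to $H_j(y)$ on $E_t(\xi)$ and zero elsewhere. Its barycentre is exactly $\xi/\cE_tH_j(\xi)$. On its support, its density with respect to $\bM_{K_j}$ is
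\[
(1+o(1))\,\frac{n\omega_n\,H(\xi)^nf(\xi)^{n/(n+1)}}{\omega_d\,t^d}\leq\frac{1+o(1)}{\lambda\alpha_j}\,,
\]
uniformly in $\xi$, where we used \eqref{eq:ball}. So for large $j$ we have $\xi/\cE_tH_j(\xi)\in D_{\alpha_j}(\bM_{K_j})$ for every $\xi$. Since $\cE_tH_j\geq H_j$ by convexity, we obtain, again for large $j$,
\begin{equation}\label{eq:deficit}
1-F_{\alpha_j}(K_j)\leq\int\big(H_j^{-n}-(\cE_tH_j)^{-n}\big)\,\dint\sigma\leq n\lambda\int f\,(\cE_tH_j-H_j)\,\dint\sigma\,.
\end{equation}

To pass to the limit without any smoothness of $H_j$, we move the averaging onto $f$. Use a partition of unity and local orthonormal frames of $\xi^\perp$. For each fixed $b\in\B^d$ and small $t$, the map sending $\xi$ to the direction of $\xi+t\Sigma(\xi)^{1/2}b$ is a smooth change of variables. It follows that
\[
\int f\,\cE_tG\,\dint\sigma=\int G\,k_t\,\dint\sigma\,,
\]
where $k_t(u)$ does not depend on $G$, is smooth in $(t,u)$ and even in $t$, and $k_0=f$. Thus $(k_t-f)/t^2$ converges uniformly to a continuous function $k$. If $G$ is a smooth support function of a body $Q$, then Taylor's formula shows that
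\begin{align*}
\int Gk\,\dint\sigma&=\frac1{2(n+1)}\int f\tr(\Sigma\,D^2G)\,\dint\sigma\\
&=\frac d{2(n+1)n\omega_n}\int f^{-1/(n+1)}\,\dint S(Q,L[n-2])\,,
\end{align*}
with the mixed area measure on the right. By weak continuity, the first and last expressions agree for every convex body $Q$. We take $Q=K^\circ$ and use $f^{-1/(n+1)}\leq\lambda H$. As $H_j\to H$ uniformly on the sphere and $t_j^2\leq\lambda^4\theta_j^2$, \eqref{eq:deficit} gives
\[
\limsup_{j\to\infty}\frac{1-F_{\alpha_j}(K_j)}{\theta_j^2}\leq\lambda^6\,\frac{nd}{2(n+1)}\cdot\frac{V(K^\circ,K^\circ,L[n-2])}{\omega_n}\,.
\]

It remains to bound the mixed volume. We have $V(K^\circ,L[n-1])=\omega_n\int Hf\,\dint\sigma\leq\lambda\omega_n$. Hence, by the Alexandrov--Fenchel inequality,
\[
V(K^\circ,K^\circ,L[n-2])\leq\frac{V(K^\circ,L[n-1])^2}{\vol_n(L)}\leq\frac{\lambda^2\omega_n^2}{\vol_n(L)}\,.
\]
Comparing the surface area measures of $L$ and $\Lambda K$ and applying Minkowski's first inequality, we get
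\[
\lambda\vol_n(L)\geq V(L,\Lambda K[n-1])\geq\vol_n(L)^{1/n}\vol_n(\Lambda K)^{d/n}\,.
\]
So $\vol_n(L)\geq\lambda^{-2}\vol_n(\Lambda K)$, and the lemma follows by letting $\lambda\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
If the claim fails, there are $K_j\in\cI$ with $\beta(K_j)\geq\delta$ and $\alpha_j\to0$ such that $F_{\alpha_j}(K_j)<r_{\alpha_j}^n+\alpha_j^{2/d}/j$. By compactness we may assume that $K_j\to K\neq\B^n$. By \eqref{eq:ball}, the upper limit in Lemma \ref{lem:limsup} is then at least $nd/(2(n+1))$. This contradicts Proposition \ref{prop:Petty}.
\end{proof}

\subsection{Symmetric planar bodies}\label{sec:plane}

Let $K\subset\R^2$ be symmetric with area $\pi$, and write $[x,y]=\det(x,y)$. Parametrize $\bd\,K$ by a Lipschitz curve $\gamma$ with $[\gamma,\gamma']=1$ almost everywhere. Then $\gamma(s+\pi)=-\gamma(s)$, and $\bM_K$ is the image of the uniform distribution on $[0,2\pi)$. Put
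\[
I(t)=\frac1\pi\int_0^\pi[\gamma(s),\gamma(s+t)]\,\dint s\,.
\]
The following inequality was proposed by Tabachnikov \cite{T} in his study of the Schwarzian derivative. We prove it by taking geometric means of Pl\"ucker relations, a device that has been used by V.~Ogranovich for extremal problems on the positive Grassmannian.

\begin{lemma}\label{lem:plane}
We have $I(t)\geq\sin t$ for $0<t<\pi$. If equality holds for all such $t$, then $K$ is an ellipse.
\end{lemma}

\begin{proof}
Let $g(t)\leq I(t)$ be the geometric mean of $s\mapsto[\gamma(s),\gamma(s+t)]$ over a period, with $g(0)=g(\pi)=0$. Fix $h=\pi/m$ and write $\gamma_k=\gamma(s+kh)$. For $1\leq k<m$, all determinants in the identity
\[
[\gamma_0,\gamma_k][\gamma_1,\gamma_{k+1}]=[\gamma_1,\gamma_k][\gamma_0,\gamma_{k+1}]+[\gamma_0,\gamma_1][\gamma_k,\gamma_{k+1}]
\]
are non-negative. Since the geometric mean is superadditive,
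\[
g(kh)^2\geq g((k-1)h)\,g((k+1)h)+g(h)^2\,.
\]
The sine function satisfies this relation with equality. Let $\lambda$ be the minimum of $g(kh)/\sin(kh)$ over $1\leq k<m$. At a minimizing $k$ the relation gives $\lambda^2\sin^2h\geq g(h)^2$. As $[\gamma(s),\gamma(s+h)]=h+O(h^2)$ uniformly in $s$, with a constant depending on $K$, letting $m\to\infty$ shows that $g(t)\geq\sin t$.

If $I(t)=\sin t$ for all $t$, then the arithmetic and geometric means agree. Hence $[\gamma(s),\gamma(s+t)]=\sin t$ identically, and so $\gamma(t)=\gamma(0)\cos t+\gamma(\pi/2)\sin t$.
\end{proof}

An inscribed polygon with consecutive vertices $\gamma(s_i)$ has area $\frac12\sum_i[\gamma(s_i),\gamma(s_{i+1})]$. For independent uniform parameters, the gap following a given point is independent of that point. Its density is proportional to $(\pi-t)^{N-2}$ on $(0,\pi)$ for the symmetric hull, and to $(2\pi-t)^{N-2}$ on $(0,2\pi)$ for the ordinary one. Since $I(2\pi-t)=-I(t)$, the quantities $M_N^{\rm s}(K)$ and $M_N(K)$ are, up to positive factors depending only on $N$, equal to
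\[
\int_0^\pi I(t)(\pi-t)^{N-2}\,\dint t\qquad\text{and}\qquad\int_0^\pi I(t)\big((2\pi-t)^{N-2}-t^{N-2}\big)\,\dint t\,.
\]
For the disc, $I(t)=\sin t$. So Lemma \ref{lem:plane} shows that
\begin{equation}\label{eq:planar}
M_N(K)>M_N(\B^2)\qquad\text{and}\qquad M_N^{\rm s}(K)>M_N^{\rm s}(\B^2)
\end{equation}
for all $N\geq3$, unless $K$ is an ellipse.

\subsection{Completion of the proof}\label{sec:end}

We may assume that $K\in\cI$. Take $\delta$ from Proposition \ref{prop:local}, and then $\alpha_0$ and $\eta$ from Proposition \ref{prop:global}. The variable $b_N$ is distributed as the $(n+1)$st smallest of $N$ independent uniform points in $[0,1]$. Hence $Nb_N$ converges in law to a gamma variable, and $\bP(b_N>\alpha_0)$ decays exponentially in $N$. In particular, $\bP(1/N\leq b_N\leq1/2)\geq c$ for all $N\geq n+1$.

Suppose that $\beta(K)\leq\delta$. By Proposition \ref{prop:local} and \eqref{eq:complement}, $F_\alpha(K)\geq F_\alpha(\B^n)$ for all $\alpha\in(0,1)$. Restricting the expectations in \eqref{eq:start} to the event $\{1/N\leq b_N\leq1/2\}$, we see that both are at least $cN^{-2/d}\beta(K)^2$. This settles case (ii).

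Suppose now that $\beta(K)\geq\delta$. By Proposition \ref{prop:global}, both expectations in \eqref{eq:start} are at least
\[
\eta\,(2N)^{-2/d}\,\bP(1/N\leq b_N\leq\alpha_0)-\bP(b_N>\alpha_0)\,.
\]
This exceeds $cN^{-2/d}$ as soon as $N\geq N_0$, for some $N_0$ depending only on $n$. Since $\beta(K)\leq2$, case (i) follows.

In case (iii), only the finitely many $N<N_0$ and the symmetric bodies $K\in\cI$ with $\beta(K)\geq\delta$ remain. These bodies form a compact set, on which the differences in \eqref{eq:planar} are continuous and positive. After decreasing $c$, Theorem \ref{thm:Main} is proved.\hfill$\Box$

\begin{remark}\label{rem:intrinsic}
Zonoid regions commute with orthogonal projections. By Kubota's formula, Lemma \ref{lem:mixture} therefore holds for the intrinsic volume $V_j$, $1\leq j\leq n$, with beta parameters $j+1$ and $N-j$. If $K$ is centred and has volume $\omega_n$, then the isoperimetric inequality for $V_j$ gives
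\[
V_j(D_\alpha(\bM_K))\geq V_j(\B^n)\,F_\alpha(K)^{j/n}\,,
\]
with equality for $K=\B^n$. By \eqref{eq:sym} the same bound holds for $\bM_K^{\rm s}$. The argument above now shows that, under (i) or (ii) and after enlarging $N_0$, every expected intrinsic volume of either random polytope is at least as large for $K$ as it is for $\B^n$.
\end{remark}

\end{document}
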